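# Finite Length of Safeguarded Extrapolated and Cyclic Projection Algorithms for the Multiple-Set Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual convergence proofs for the multiple-set split feasibility problem bound the sum of the squared steps, but not the distance that the iterates travel. For arbitrary closed convex sets in $\mathbb R^N$, we show that the extrapolated algorithm of Dang and Gao (2012) can travel infinitely far. When the proximity function has a minimizer, an Armijo test with any constant in $(0,1)$ prevents this, however large the extrapolation factors are. We also prove finite length for cyclic and string-averaging projection methods with fixed parameters, measured between complete sweeps, whenever the sweep has a fixed point. Both results allow inconsistent problems. Their constants depend on the dimension but not on the shape or position of the sets. The proofs use an extension of the rectifiability theorem for self-contracted sequences and a nonlinear square function estimate. The latter holds in every Hilbert space, and shows that the $k$th sweep of cyclic projections moves the iterate by $o(1/k)$ if a fixed point exists.

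## 1. Introduction

Let $C_1,\dots,C_t\subset\mathbb R^N$ and $Q_1,\dots,Q_r\subset\mathbb R^M$ be nonempty closed convex sets, and let $A\ne0$ be an $M\times N$ matrix. The multiple-set split feasibility problem (MSSFP) of [1] asks for

$$x\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^rQ_j. \tag{1.1}$$

The case $t=r=1$ goes back to [2] and is solved by Byrne's CQ algorithm [3]. For the general case, Censor et al. [1] applied the gradient method

$$x^{k+1}=x^k-\frac sL\nabla p(x^k),\qquad 0<s<2, \tag{1.2}$$

to a proximity function $p$ whose gradient has Lipschitz constant $L$; see (2.1). Cyclic and string-averaging schemes were studied by Xu [4] and by Censor and Segal [5]. Following Pierra [6], Dang and Gao [7] replaced the fixed step by an extrapolated one:

$$x^{k+1}=x^k-s\lambda_k\nabla p(x^k),\qquad \lambda_k=\frac{2p(x^k)}{\|\nabla p(x^k)\|^2}. \tag{1.3}$$

Their factor is written as $\max\{1/L,\lambda_k\}$, which always equals $\lambda_k$.

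Extrapolation produces long steps, and one would like to know how much of this motion is spent on oscillation. For a consistent problem, the argument of [7] gives $\sum\|x^{k+1}-x^k\|^2<\infty$. It does not bound the *length* $\sum\|x^{k+1}-x^k\|$.

Finite length is usually derived from assumptions on the data, such as a Kurdyka–Łojasiewicz inequality [8] or a linear or polyhedral structure [9, 10]. For arbitrary convex data, the main tool is the theorem that bounded self-contracted curves in $\mathbb R^N$ have finite length, due to Manselli and Pucci [11] and Daniilidis et al. [12]; see [13, 14] for extensions. It covers gradient steps of size at most $1/L$, the Armijo rule with constant at least $1/2$, averaged projections, and alternating projections onto two sets [15, 16]. Longer gradient steps need not be self-contracted. The same is true of cyclic projections onto three or more sets, whose limit cycles do not even have a variational characterization [17].

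In this paper we treat both of these cases, with no regularity assumption on the sets.

1. **Extrapolation.** For every $s\in(0,2)$, iteration (1.3) can have infinite length on a consistent problem in the plane (Example 5.1). In contrast, consider any differentiable convex function on $\mathbb R^N$ that has a minimizer. Every gradient sequence satisfying Armijo's inequality with a fixed positive constant has finite length (Theorem 3.3). The step sizes need not be bounded. This matters for (1.3), because $\lambda_k$ blows up near a minimizer of an inconsistent problem. Even convergence appears to be new in this generality: the theorems of [18, 19] use bounded step sizes or a stronger decrease condition, and exact line search can fail to converge [20].

2. **Length of cyclic methods.** If $T$ is a product of projections onto $m$ closed convex sets in $\mathbb R^N$ and has a fixed point, then
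$$\sum_{k=0}^\infty\|T^{k+1}x-T^kx\|\le 2\Gamma_N\,m\sqrt{\log(1+m)}\;\operatorname{dist}(x,\operatorname{Fix}T), \tag{1.4}$$
where $\Gamma_N$ depends only on $N$ (Theorem 4.4). The dependence on $m$ is optimal up to the logarithmic factor. The theorem also covers (1.2), the CQ algorithm, and their cyclic and string-averaging versions with fixed parameters.

3. **Rates for cyclic methods.** In any Hilbert space, such a product with a fixed point satisfies
$$\sum_{k=0}^\infty(k+1)\|T^{k+1}x-T^kx\|^2\le48m^2\operatorname{dist}(x,\operatorname{Fix}T)^2 \tag{1.5}$$
(Theorem 4.3). The displacement is therefore $o(1/k)$, whereas the general theory of averaged maps gives $o(1/\sqrt k)$. For three or more sets, such estimates were known for subspaces [21–23], but to our knowledge not for arbitrary convex sets.

Our constants grow very rapidly with $N$, and we do not claim that finite length lowers the worst-case iteration count.

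Section 2 collects definitions and standard facts. Section 3 proves the geometric theorem and applies it to extrapolation. Section 4 treats cyclic methods, and Section 5 gives examples.

## 2. Preliminaries

Write $P_S$ for the projection onto a nonempty closed convex set $S$. For positive weights $\alpha_i,\beta_j$ with total sum one, put

$$p(x)=\frac12\sum_{i=1}^t\alpha_i\operatorname{dist}(x,C_i)^2+\frac12\sum_{j=1}^r\beta_j\operatorname{dist}(Ax,Q_j)^2,\qquad L=\sum_{i=1}^t\alpha_i+\|A\|^2\sum_{j=1}^r\beta_j. \tag{2.1}$$

The zeros of $p$ are the solutions of (1.1). When there are none, the minimizers of $p$ serve as generalized solutions.

**Lemma 2.1** (see [24]). *The following hold in a real Hilbert space.*

(1) *For $z\in S$, $\langle x-P_Sx,z-P_Sx\rangle\le0$.*

(2) *The function $\frac12\operatorname{dist}(\cdot,S)^2$ is convex and has the $1$-Lipschitz gradient $I-P_S$.*

(3) *If $f$ is convex and $\nabla f$ is $\kappa$-Lipschitz, then*

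$$\frac1{2\kappa}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\kappa2\|y-x\|^2.$$

Thus $p$ is convex and $\nabla p$ is $L$-Lipschitz. Since $p\ge0$, property (3) with $y=x-\nabla p(x)/L$ gives $\|\nabla p(x)\|^2\le2Lp(x)$. Hence $\lambda_k\ge1/L$.

For any sequence $\{x^k\}$ we write

$$\ell_k=\|x^{k+1}-x^k\|,\qquad \ell(a,b)=\sum_{k=a}^{b-1}\ell_k,\qquad D(a,b)=\max_{a\le k\le b}\|x^k-x^a\|.$$

*Definition 2.2.* Let $0<c\le1$ and $\varepsilon\ge0$. A finite sequence $x^0,\dots,x^n$ is a *$(c,\varepsilon)$-chain* if

$$\langle x^{k+1}-x^k,x^j-x^k\rangle\ge\ell_k\bigl(c\,\ell_k-\varepsilon\,\ell(k,j)\bigr),\qquad 0\le k<j\le n. \tag{2.2}$$

The condition always holds for $j=k+1$. For $c=1/2$ and $\varepsilon=0$ it reads $\|x^{k+1}-x^j\|\le\|x^k-x^j\|$, which is self-contractedness. The error term is a discrete relative of the $\lambda$-cone condition in [14].

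*Definition 2.3.* The *sweeps* on a real Hilbert space $\mathcal H$, and their *weights*, are generated by finitely many applications of three rules.

(a) If $f$ is convex and $\nabla f$ is $\kappa$-Lipschitz with $1\le\kappa<2$, then $I-\nabla f$ is a sweep of weight $\kappa/(2-\kappa)$.

(b) The composition of sweeps of weights $\mu_1,\mu_2$ is a sweep of weight $\mu_1+\mu_2$.

(c) A convex combination of sweeps of weights $\mu_i$ is a sweep of weight $\max_i\mu_i$.

Every weight is at least one. Rule (a) includes the map in (1.2), the relaxed projections $I+s(P_{C_i}-I)$ with $0<s<2$, and the maps $I-\gamma A^T(I-P_{Q_j})A$ with $0<\gamma<2/\|A\|^2$. A product of $m$ projections is a sweep of weight $m$.

## 3. The Safeguarded Extrapolated Algorithm and Its Length

We add a decrease test to (1.3).

*Algorithm 3.1.* Choose $x^0\in\mathbb R^N$, $s>0$ and $0<c<1$. If $\nabla p(x^k)=0$, stop. Otherwise let $h_k$ be the first of the numbers $s\lambda_k,\ s\lambda_k/2,\ s\lambda_k/4,\dots$ for which

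$$x^{k+1}=x^k-h_k\nabla p(x^k)\quad\text{satisfies}\quad p(x^{k+1})\le p(x^k)-c\,h_k\|\nabla p(x^k)\|^2. \tag{3.1}$$

By Lemma 2.1, every step size up to $2(1-c)/L$ passes the test. The search therefore ends, and

$$h_k\ge\min\{s,1-c\}/L. \tag{3.2}$$

Both of our length bounds rest on the following theorem.

**Theorem 3.2.** *For every $N$ and $c\in(0,1]$ there are $\varepsilon=\varepsilon(N,c)\in(0,1/2]$ and $\Lambda=\Lambda(N,c)\ge1$ such that every $(c,\varepsilon)$-chain $x^0,\dots,x^n$ in $\mathbb R^N$ satisfies*

$$\ell(0,n)\le\Lambda\|x^n-x^0\|. \tag{3.3}$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $\varepsilon',\Lambda'$ be the constants for dimension $N-1$, and put

$$\delta=\frac{\varepsilon'}{16},\qquad\eta=\frac{\delta}{1+2\Lambda'}.$$

Deleting consecutive repetitions preserves (2.2), so we assume $\ell_k>0$. Let $u_k=(x^{k+1}-x^k)/\ell_k$ and $K_k=\operatorname{conv}\{x^k,\dots,x^n\}$. Steps 1–4 concern an arbitrary finite sequence with nonzero steps such that

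$$\langle u_k,z-x^k\rangle\ge c\,\ell_k-\delta\|z-x^k\|\qquad\text{for all }k<n,\ z\in K_{k+1}. \tag{3.4}$$

Step 5 shows that chains have this property. Note that (3.4) implies

$$c\,\ell_k\le2\|z-x^k\|,\qquad z\in K_{k+1}. \tag{3.5}$$

*Step 1.* We show that the sequence cannot move away from the midpoint of a segment lying in the hull of its later points. Precisely, let $a<b$, $\|e\|=1$ and $R>0$. Then

$$q\pm Re\in K_b,\quad\|x^a-q\|\le\eta R\quad\Longrightarrow\quad\|x^b-q\|\le\delta R. \tag{3.6}$$

Normalize to $q=0$ and $R=1$, and suppose that $\|x^b\|>\delta$. The sets $K_k$ decrease, so we may take $b$ to be the first index after $a$ with $\|x^b\|>\delta$. For $a\le k<b$, inequality (3.4) with $z=\pm e$ gives

$$|\langle u_k,e\rangle|\le\delta+\delta(1+\delta)\le3\delta.$$

Let $\Pi$ be the orthogonal projection onto $e^\perp$. Set $y^k=\Pi x^k$ for $a\le k\le b$ and $y^{b+1}=0$, and denote lengths along this sequence by $\ell'$. Then $\ell'_k\le\ell_k\le2\ell'_k$ for $a\le k<b$. For $a\le k<j\le b$,

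$$\begin{aligned}\langle\Pi u_k,y^j-y^k\rangle&=\langle u_k,x^j-x^k\rangle-\langle u_k,e\rangle\langle e,x^j-x^k\rangle\\&\ge c\,\ell_k-4\delta\|x^j-x^k\|\ge c\,\ell_k-8\delta\,\ell'(k,j).\end{aligned}$$

For $j=b+1$, apply (3.4) to $z=x^k-y^k$, which lies in $[-e,e]\subset K_{k+1}$. This gives

$$\langle\Pi u_k,y^{b+1}-y^k\rangle\ge c\,\ell_k-\delta\|y^k\|\ge c\,\ell_k-\delta\,\ell'(k,b+1).$$

Multiplying these inequalities by $\ell_k$ shows that $y^a,\dots,y^{b+1}$ is a $(c,16\delta)$-chain in $e^\perp$. By the induction hypothesis, its length is at most $\Lambda'\|y^a\|\le\Lambda'\eta$. Therefore $\|x^b\|\le\eta+2\Lambda'\eta=\delta$, a contradiction.

*Step 2.* Next we find $B=B(N,c)$ such that

$$\|x^b-z\|\le B\|x^a-z\|,\qquad a\le b,\ z\in K_b. \tag{3.7}$$

Choose $J$ so that among any $J+1$ unit vectors in $\mathbb R^N$, two are within distance $\eta$. Put $B=(2+4/c)^J$. Take $z=0$ and suppose that $\|x^b\|>B\|x^a\|$. By (3.5), $x^a\neq0$ and $\|x^{k+1}\|\le(1+2/c)\|x^k\|$ for $k<b$.

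Let $k_0=a$, and let $k_{i+1}$ be the first index after $k_i$ at which the norm is at least $2\|x^{k_i}\|$. Inductively $\|x^{k_i}\|\le(2+4/c)^i\|x^a\|$, so $k_0,\dots,k_J$ all exist and are at most $b$. For some $i<j$, the directions of $x^{k_i}$ and $x^{k_j}$ are within distance $\eta$. Put

$$R=\|x^{k_i}\|,\qquad e=x^{k_j}/\|x^{k_j}\|,\qquad q=Re.$$

Then $q\pm Re\in[0,x^{k_j}]\subset K_{k_j}$ and $\|x^{k_i}-q\|\le\eta R$, while $\|x^{k_j}-q\|\ge R$. This contradicts (3.6).

*Step 3.* Put $\theta=(B+2)^{-N-1}$. We show that for each $a<n$ there is a unit vector $w_a$ with

$$\langle w_a,x^j-x^a\rangle\ge\theta\|x^j-x^a\|,\qquad j>a. \tag{3.8}$$

For $j>a$, let $R_j=\|x^j-x^a\|>0$ and $e_j=(x^j-x^a)/R_j$. Consider $w=\sum_{j\in S}\nu_je_j$ with all $\nu_j>0$. Let $b=\min S$ and $\sigma=\sum_{j\in S}\nu_j/R_j$. The point $z=x^a+w/\sigma$ belongs to $K_b$, so (3.7) gives $R_b\le(B+1)\|w\|/\sigma$. Hence

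$$\nu_b\le\sigma R_b\le(B+1)\|w\|,\qquad\|w-\nu_be_b\|\le(B+2)\|w\|.$$

Induction on $|S|$ now yields $\sum_{j\in S}\nu_j\le((B+2)^{|S|}-1)\|w\|$. By Carathéodory's theorem, every point of $\operatorname{conv}\{e_j:j>a\}$ has norm at least $\theta$. The direction of its point of least norm satisfies (3.8).

*Step 4.* We bound the length by the width argument of [11, 12]. Fix a finite $\theta/2$-net $\mathcal D$ of the unit sphere. For $a\le k\le b$, let

$$W_k=\sum_{\xi\in\mathcal D}\ \min_{k\le j\le b}\langle\xi,x^j-x^b\rangle.$$

Each summand is nondecreasing in $k$. If $\xi$ is within $\theta/2$ of $w_k$, then (3.8) and (3.5) give $\langle\xi,x^j-x^k\rangle\ge c\theta\ell_k/4$ for all $j>k$. Thus $W_{k+1}-W_k\ge c\theta\ell_k/4$ for $k<b$.

Also $W_b=0$, and (3.7) with $z=x^b$ gives $W_a\ge-|\mathcal D|B\|x^b-x^a\|$. With $\Lambda=4|\mathcal D|B/(c\theta^2)$, we obtain

$$\ell(a,b)\le\Lambda\theta\|x^b-x^a\|\le\Lambda\langle w_a,x^b-x^a\rangle,\qquad a<b. \tag{3.9}$$

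*Step 5.* Finally, put $\varepsilon=c\delta/(6\Lambda)$. We prove by downward induction on $k$ that a $(c,\varepsilon)$-chain satisfies (3.4). Assume this for all indices greater than $k$, so that (3.9) applies to $x^{k+1},\dots,x^n$.

Let $z=\sum_{j>k}\pi_jx^j$ be a convex combination, and put $\bar\ell=\sum_{j>k}\pi_j\ell(k,j)$. Averaging (3.9) with $a=k+1$ gives

$$\bar\ell\le\ell_k+\Lambda\|z-x^{k+1}\|\le2\Lambda\ell_k+\Lambda\|z-x^k\|. \tag{3.10}$$

This also holds for $k=n-1$, where $\bar\ell=\ell_k$. Averaging (2.2) gives

$$\langle u_k,z-x^k\rangle\ge c\,\ell_k-\varepsilon\bar\ell. \tag{3.11}$$

In particular, $c\,\ell_k\le\|z-x^k\|+\varepsilon\bar\ell$. Substituting this into (3.10), we get

$$\bar\ell\le\frac{3\Lambda}c\|z-x^k\|+\frac\delta3\bar\ell.$$

Hence $\bar\ell\le(6\Lambda/c)\|z-x^k\|$, and (3.11) yields (3.4). Now (3.9) applies to the whole chain and proves (3.3). □

**Theorem 3.3.** *Let $f:\mathbb R^N\to\mathbb R$ be convex and differentiable, with a nonempty set $Z$ of minimizers, and let $0<c<1$. Suppose that $h_k>0$ and*

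$$x^{k+1}=x^k-h_k\nabla f(x^k),\qquad f(x^{k+1})\le f(x^k)-c\,h_k\|\nabla f(x^k)\|^2$$

*for all $k$. Then $\{x^k\}$ converges, and*

$$\sum_k\|x^{k+1}-x^k\|\le\Lambda(N,c)\operatorname{dist}(x^0,Z). \tag{3.12}$$

*If $\sum h_k=\infty$, the limit belongs to $Z$. In particular, if $p$ has a minimizer, then Algorithm 3.1 satisfies (3.12) with $f=p$, and it stops at or converges to a minimizer of $p$.*

*Proof.* If $f(y)\le f(x^{k+1})$, convexity gives

$$\langle x^{k+1}-x^k,y-x^k\rangle=h_k\langle\nabla f(x^k),x^k-y\rangle\ge h_k\bigl(f(x^k)-f(x^{k+1})\bigr)\ge c\,\ell_k^2.$$

Thus $x^0,\dots,x^n,z$ is a $(c,0)$-chain for every $n$ and every $z\in Z$. Theorem 3.2 gives (3.12), and hence convergence.

We have shown that $\sum h_k\|\nabla f(x^k)\|<\infty$. Since $\nabla f$ is continuous, it vanishes at the limit whenever $\sum h_k=\infty$. For an infinite run of Algorithm 3.1, this condition follows from (3.2). □

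## 4. The Cyclic Algorithms and Their Length

We now turn to methods that visit the sets in a fixed pattern.

*Algorithm 4.1.* Choose a sweep $T$ of weight $\mu$ and a point $x^0$, and set $x^{k+1}=Tx^k$.

Such an iteration comes with no objective function. The next lemma provides a substitute: a convexity inequality with a skew-symmetric correction.

**Lemma 4.2.** *Let $T$ be a sweep of weight $\mu$ on $\mathcal H$, and write $\bar x=(x+Tx)/2$. There are a Hilbert space $\mathcal G$, maps $\Theta:\mathcal H\to\mathbb R$ and $g:\mathcal H\to\mathcal G$, a linear map $E:\mathcal G\to\mathcal H$, and a skew-symmetric bilinear form $\omega$ on $\mathcal G$ such that*

$$x-Tx=Eg(x),\qquad\|E\|^2\le\mu,\qquad|\omega(u,v)|\le\frac\mu2\|u\|\|v\|,$$

*and, for all $x,y\in\mathcal H$,*

$$\Theta(y)-\Theta(x)\ge\langle x-Tx,\bar y-\bar x\rangle+\omega(g(x),g(y))+\frac14\|g(x)-g(y)\|^2. \tag{4.1}$$

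*Proof.* We follow the three rules of Definition 2.3.

(a) Let $a=\nabla f(x)$ and $b=\nabla f(y)$. Then

$$\langle a,y-x\rangle=\langle a,\bar y-\bar x\rangle+\tfrac14\bigl(\|b\|^2-\|a\|^2-\|b-a\|^2\bigr).$$

Since $\frac1{2\kappa}-\frac14=\frac1{4\mu}$, Lemma 2.1(3) gives (4.1) with

$$\Theta=f-\tfrac14\|\nabla f\|^2,\qquad g=\nabla f/\sqrt\mu,\qquad E=\sqrt\mu\,I,\qquad\omega=0.$$

(b) Let $T=T_2T_1$. Put $a_1=x-T_1x$ and $a_2=T_1x-Tx$, and define $b_1,b_2$ in the same way from $y$. The midpoints of the two steps from $x$ are $\bar x+a_2/2$ and $\bar x-a_1/2$. Add (4.1) for $T_1$ at $(x,y)$ and for $T_2$ at $(T_1x,T_1y)$. The inner product terms sum to

$$\langle x-Tx,\bar y-\bar x\rangle+\tfrac12\bigl(\langle a_1,b_2\rangle-\langle a_2,b_1\rangle\bigr).$$

We may therefore take $\Theta=\Theta_1+\Theta_2\circ T_1$, $g=(g_1,g_2\circ T_1)$, $Eu=E_1u_1+E_2u_2$, and

$$\omega(u,v)=\omega_1(u_1,v_1)+\omega_2(u_2,v_2)+\tfrac12\bigl(\langle E_1u_1,E_2v_2\rangle-\langle E_2u_2,E_1v_1\rangle\bigr).$$

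Put $[u]=\sqrt{\mu_1}\|u_1\|+\sqrt{\mu_2}\|u_2\|$. Then $\|Eu\|\le[u]$ and $|\omega(u,v)|\le\frac12[u][v]$. The required bounds follow from $[u]\le\sqrt{\mu_1+\mu_2}\,\|u\|$.

(c) Let $T=\sum w_iT_i$. Put $a_i=Tx-T_ix$ and $b_i=Ty-T_iy$, so that $\sum w_ia_i=\sum w_ib_i=0$. The midpoint of $x$ and $T_ix$ is $\bar x-a_i/2$. When the inequalities (4.1) for the $T_i$ are averaged, the inner product terms give

$$\langle x-Tx,\bar y-\bar x\rangle-\tfrac12\sum w_i\langle a_i,b_i-a_i\rangle\ \ge\ \langle x-Tx,\bar y-\bar x\rangle+\tfrac14\sum w_i\bigl(\|a_i\|^2-\|b_i\|^2\bigr).$$

So we take

$$\Theta(x)=\sum w_i\bigl(\Theta_i(x)+\tfrac14\|Tx-T_ix\|^2\bigr),\qquad g=(\sqrt{w_i}\,g_i)_i,$$

with $Eu=\sum\sqrt{w_i}E_iu_i$ and $\omega(u,v)=\sum\omega_i(u_i,v_i)$. The bounds with $\mu=\max\mu_i$ follow from the Cauchy–Schwarz inequality. □

Adding (4.1) to the same inequality with $x$ and $y$ exchanged gives

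$$\|Tx-Ty\|^2+\|g(x)-g(y)\|^2\le\|x-y\|^2. \tag{4.2}$$

In particular, $T$ is nonexpansive and $\ell_k$ is nonincreasing along Algorithm 4.1.

The next proof multiplies an energy inequality by time, as in Brezis's smoothing estimate for gradient flows [25]. Controlling a skew part by a symmetric part is the idea behind angle-bounded operators [26] and the numerical range method of [21].

**Theorem 4.3.** *In any real Hilbert space, Algorithm 4.1 satisfies, for every $n\ge1$,*

$$\sum_{k=0}^{n-1}(k+1)\ell_k^2\le12\mu^2D(0,n)^2,\qquad\ell_{n-1}\le\frac{5\mu}nD(0,n). \tag{4.3}$$

*If $T$ has a fixed point, then $D(0,n)\le2\operatorname{dist}(x^0,\operatorname{Fix}T)$.*

*Proof.* The last assertion follows from nonexpansiveness. Write

$$D=D(0,n),\quad g_k=g(x^k),\quad d_k=x^k-x^{k+1},\quad\Delta_k=g_{k-1}-g_k,\quad V=\sum_{k=1}^{n-1}k\ell_k^2.$$

By (4.2), $\|\Delta_k\|^2\le\ell_{k-1}^2-\ell_k^2$. Summing, by parts for the second bound, we get

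$$\sum_{k=1}^{n-1}\|\Delta_k\|^2\le D^2,\qquad\sum_{k=1}^{n-1}k^2\|\Delta_k\|^2\le\sum_{k=0}^{n-2}(2k+1)\ell_k^2\le D^2+3V. \tag{4.4}$$

*Step 1.* We compare each iterate with a weighted mean of the orbit. Define a probability vector by

$$\pi_k=\frac{2\mu^2-1}{2\mu^2n}\quad(0\le k<n-1),\qquad\pi_{n-1}=\frac{2\mu^2-1+n}{2\mu^2n}.$$

Let $z=\sum\pi_j\bar x^j$ and $\hat g=\sum\pi_jg_j$, and put

$$\Psi_k=\Theta(x^k)-\sum_j\pi_j\Theta(x^j)+\omega(g_k,\hat g).$$

Since $\omega(\hat g,\hat g)=0$, we have $\sum\pi_k\Psi_k=0$, that is,

$$(2\mu^2-1)\sum_{k=0}^{n-1}\Psi_k+n\Psi_{n-1}=0. \tag{4.5}$$

Take $(x,y)=(x^k,x^j)$ in (4.1) and average over $j$ with the weights $\pi_j$. By convexity of the squared norm,

$$\Psi_k+\tfrac14\|g_k-\hat g\|^2\le\langle d_k,\bar x^k-z\rangle=\tfrac12\bigl(\|x^k-z\|^2-\|x^{k+1}-z\|^2\bigr).$$

Since $\|x^0-z\|\le D$, summation gives

$$\sum_{k=0}^{n-1}\|g_k-\hat g\|^2\le2D^2-4\sum_{k=0}^{n-1}\Psi_k. \tag{4.6}$$

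*Step 2.* We compare consecutive iterates. Taking $(x,y)=(x^k,x^{k-1})$ in (4.1) and using skew-symmetry, we obtain

$$\Psi_{k-1}-\Psi_k\ge\tfrac12\langle d_k,d_k+d_{k-1}\rangle+\omega(g_k-\hat g,\Delta_k).$$

Moreover,

$$2\langle d_k,d_{k-1}\rangle=\ell_k^2+\ell_{k-1}^2-\|E\Delta_k\|^2\ge2\ell_k^2-\mu\|\Delta_k\|^2.$$

Consequently,

$$\begin{aligned}k\ell_k^2&\le k(\Psi_{k-1}-\Psi_k)+\frac{\mu k}4\|\Delta_k\|^2+\frac{\mu k}2\|g_k-\hat g\|\|\Delta_k\|\\&\le k(\Psi_{k-1}-\Psi_k)+\frac{\mu^2}2\|g_k-\hat g\|^2+\Bigl(\frac{\mu^2}8+\frac{k^2}4\Bigr)\|\Delta_k\|^2.\end{aligned}$$

Sum over $1\le k<n$ and use (4.4) and (4.6):

$$V\le(1-2\mu^2)\sum_{k=0}^{n-1}\Psi_k-n\Psi_{n-1}+\Bigl(\frac{9\mu^2}8+\frac14\Bigr)D^2+\frac34V.$$

The terms containing $\Psi$ cancel by (4.5). As $\mu\ge1$, it follows that $V\le\frac{11}2\mu^2D^2$. Therefore

$$\frac{n^2}2\ell_{n-1}^2\le\sum_{k=0}^{n-1}(k+1)\ell_k^2\le\ell_0^2+2V\le12\mu^2D^2,$$

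which proves (4.3). □

Now we combine this estimate with Theorem 3.2.

**Theorem 4.4.** *For every $N$ there is a constant $\Gamma_N$ such that Algorithm 4.1 in $\mathbb R^N$ satisfies*

$$\ell(0,n)\le\Gamma_N\,\mu\sqrt{\log(1+\mu)}\;D(0,n),\qquad n\ge1. \tag{4.7}$$

*In particular, if $T$ has a fixed point, the whole sequence has length at most $2\Gamma_N\mu\sqrt{\log(1+\mu)}\operatorname{dist}(x^0,\operatorname{Fix}T)$.*

*Proof.* Note that Theorem 4.3 can be applied with any iterate as the starting point.

*Step 1.* We show that the orbit makes no nearly closed loops:

$$D(a,b)\le54\mu\|x^b-x^a\|,\qquad a<b. \tag{4.8}$$

We may take $a=0$. Put $D=D(0,b)$, $\chi=\|x^b-x^0\|$ and $i=\lceil10\mu\rceil\le11\mu$. By nonexpansiveness, $\|x^{k+b}-x^k\|\le\chi$ for all $k$. Hence

$$D(0,ib)\le D+i\chi,\qquad D(ib,ib+b)\ge D-2i\chi.$$

Using (4.3), we find

$$D-2i\chi\le b\,\ell_{ib-1}\le\frac{5\mu}i(D+i\chi)\le\frac D2+5\mu\chi.$$

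This proves (4.8).

*Step 2.* We group the steps by size. Decreasing $n$ if the orbit has become stationary, we may assume $\ell_{n-1}>0$. A *class* is a nonempty set of the form $\{k<n:2^q<\ell_k\le2^{q+1}\}$ with $q\in\mathbb Z$. Since $\ell_k$ is nonincreasing, the classes are consecutive intervals of indices. If the indices $a\le k<b$ meet at most $J$ classes, where $b\le n$, then

$$\ell(a,b)\le10\mu\sqrt J\,D(a,b). \tag{4.9}$$

Indeed, suppose that a class contains $\nu$ of these indices, and let $v$ be the shortest of the corresponding steps. These steps have total length at most $2\nu v$, and they contribute at least $\nu^2v^2/2$ to $\sum_{k=a}^{b-1}(k-a+1)\ell_k^2$. The Cauchy–Schwarz inequality and (4.3) then give $\ell(a,b)^2\le96J\mu^2D(a,b)^2$.

*Step 3.* We extract two chains. Let $\varepsilon=\varepsilon(N,1/4)$ and $\Lambda=\Lambda(N,1/4)$, and let $J$ be the least positive integer with

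$$540\mu^2\sqrt{3J}\;2^{-J}\le\varepsilon. \tag{4.10}$$

Then $J/\log(1+\mu)$ is bounded in terms of $N$ alone.

Divide $\{0,\dots,n-1\}$ into consecutive blocks $I_1,I_2,\dots$ of $J$ classes each; the last block may have fewer. Let $\delta_i$ be the diameter of $\{x^k:\min I_i\le k\le\max I_i+1\}$. Choose points $y^i=x^{k_i}$ with $\min I_i\le k_i\le\max I_i+1$, the first two arbitrarily and the others successively, so that

$$\|y^{i+2}-y^i\|\ge\delta_{i+2}/2. \tag{4.11}$$

The indices $k_i\le k<k_{i+2}$ meet at most $3J$ classes. By (4.8)–(4.10),

$$2^{-J}\ell(k_i,k_{i+2})\le\varepsilon\|y^{i+2}-y^i\|. \tag{4.12}$$

Let $j\ge i+4$ and $k<k_{i+2}$. The $J$ classes of $I_{i+3}$ lie between $k$ and $k_j$, so $\ell_{k_j}\le2^{-J}\ell_k$. Thus

$$\|x^{k+1}-y^j\|\le\|Tx^k-Ty^j\|+\ell_{k_j}\le\|x^k-y^j\|+2^{-J}\ell_k.$$

Summing over $k_i\le k<k_{i+2}$ and using (4.12), we get

$$\|y^{i+2}-y^j\|\le\|y^i-y^j\|+\varepsilon\|y^{i+2}-y^i\|.$$

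After squaring, this becomes

$$\langle y^{i+2}-y^i,y^j-y^i\rangle\ge\frac{1-\varepsilon^2}2\|y^{i+2}-y^i\|^2-\varepsilon\|y^{i+2}-y^i\|\|y^j-y^i\|.$$

Hence $y^1,y^3,\dots$ and $y^2,y^4,\dots$ are $(1/4,\varepsilon)$-chains. By Theorem 3.2, each has length at most $2\Lambda D(0,n)$. Together with (4.11) and $\delta_1,\delta_2\le2D(0,n)$, this gives $\sum\delta_i\le12\Lambda D(0,n)$.

Applying (4.9) to each block, we conclude that

$$\ell(0,n)\le10\mu\sqrt J\sum_i\delta_i\le120\Lambda\mu\sqrt J\,D(0,n),$$

which is (4.7). □

Theorem 4.3 also gives rates for the last iterate that do not depend on the dimension.

**Corollary 4.5.** *Algorithm 4.1 has the following properties.*

(1) *In any Hilbert space, if $T$ has a fixed point, then $\ell_k\le10\mu\operatorname{dist}(x^0,\operatorname{Fix}T)/(k+1)$ and $\ell_k=o(1/k)$.*

(2) *Let $T$ be the product, in any fixed order, of the $m=t+r$ maps $P_{C_i}$ and $I-\|A\|^{-2}A^T(I-P_{Q_j})A$. If $z$ solves (1.1), then*

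$$p(x^k)\le\frac{10m^2L\|x^0-z\|^2}{k+1}.$$

(3) *Let $T=P_{C_m}\cdots P_{C_1}$ for any nonempty closed convex sets in a Hilbert space. Whether or not $T$ has a fixed point,*

$$\ell_k\le\frac{5m}{\sqrt{k+1}}\Bigl(\sum_{i=1}^m\operatorname{dist}(x^0,C_i)^2\Bigr)^{1/2}.$$

*Proof.* (1) The bound follows from (4.3). Also $k^2\ell_k^2/4\le\sum_{j\ge k/2}(j+1)\ell_j^2$, which is the tail of a convergent series.

(2) Write $T=U_m\cdots U_1$. Let $\phi_l$ be the function $\operatorname{dist}(\cdot,C_i)$ or $\operatorname{dist}(A\,\cdot,Q_j)/\|A\|$ that corresponds to $U_l$. It is $1$-Lipschitz, and $\|y-U_ly\|\le\phi_l(y)$. By Lemma 2.1(1), $\langle y-U_ly,y-z\rangle\ge\phi_l(y)^2$. Hence

$$\|U_ly-z\|^2\le\|y-z\|^2-\phi_l(y)^2.$$

With $\tau_l=\phi_l(U_{l-1}\cdots U_1x^k)$, we obtain

$$\sum_l\tau_l^2\le\|x^k-z\|^2-\|x^{k+1}-z\|^2\le2\|x^0-z\|\ell_k.$$

Since $\phi_l(x^k)\le\tau_1+\dots+\tau_l$, it follows that $p(x^k)\le\frac L2\max_l\phi_l(x^k)^2\le mL\|x^0-z\|\ell_k$. Now apply (1) with $\mu=m$.

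(3) Translate so that $x^0=0$. For $y'=P_{C_i}y$ and $q=P_{C_i}0$, Lemma 2.1(1) gives

$$\|y\|^2-\|y'\|^2\ge\|y-y'\|^2+2\langle y-y',q\rangle\ge-\|q\|^2.$$

Thus $D(0,n)^2\le n\sum_i\operatorname{dist}(x^0,C_i)^2$. Apply (4.3) with $n=k+1$. □

In the setting of (3), Bauschke [27] proved that $\ell_k\to0$, and Kohlenbach [28] obtained a polynomial rate.

## 5. Examples

The first example shows that the test in Algorithm 3.1 cannot be omitted. The other two concern the constants.

*Example 5.1.* For every $s\in(0,2)$, iteration (1.3) can have infinite length. Take $t=r=1$ and $\alpha_1=\beta_1=1/2$. Let $C_1=\mathbb R\times\{0\}$, and let $Q_1$ be the closed unit disc centered at $(0,1)$. In both cases below, the only solution is the origin.

*Case I: $s=1$.* Take $A=I$ and $x^0=(1,0)$. At a point of exactly one of the sets, (1.3) is the projection onto the other. We obtain the familiar alternating sequence with $x^{2k}=((k+1)^{-1/2},0)$. Then

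$$\ell_{2k}=\sqrt{1+\frac1{k+1}}-1,$$

so the length is infinite. This also explains why Theorem 4.4 measures length between complete sweeps.

*Case II: $s\ne1$.* Take $A=\operatorname{diag}(1,0)$. Then $p(\xi,y)=\frac14(\phi(\xi)^2+y^2)$, where $\phi(\xi)=\sqrt{1+\xi^2}-1$. For $\xi>0$ and $w=|y|/\phi(\xi)$, iteration (1.3) reads

$$\xi^+=\xi-\gamma\phi(\xi)\phi'(\xi),\qquad y^+=(1-\gamma)y,\qquad\gamma=s\frac{w^2+1}{w^2+\phi'(\xi)^2}.$$

Let $w$ range over a compact subset of $(0,\infty)$, and let $\xi\downarrow0$. Then $(\xi-\xi^+)/\xi^3$ stays between two positive constants, and $w^+$ converges uniformly to

$$G(w)=\Bigl|\frac sw+(s-1)w\Bigr|.$$

This map has the fixed point $w_*=\sqrt{s/(2-s)}$, with $G'(w_*)=2s-3$. Choose a small compact interval $W\subset(0,\infty)$ centered at $w_*$, and then a sufficiently small $\xi_0>0$. We claim that some orbit has $w_k\in W$ for all $k$.

If $s>1$, then $|G'(w_*)|<1$, so $G$ maps $W$ into its interior and any $w_0\in W$ will do.

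If $s<1$, then $G'(w_*)<-1$. For every $\xi\in(0,\xi_0]$, the two endpoints of $W$ are sent to opposite sides of $W$. By continuity, there are nested compact intervals of values of $w_0$ such that $w_0\mapsto w_k$ maps the $k$th interval onto $W$. A point of their intersection proves the claim.

Along this orbit $\xi_k\downarrow0$. Since $\phi'(\xi)\le\xi$,

$$\ell_k\ge\gamma_k|y_k|=w_k\frac{\xi_k-\xi_{k+1}}{\phi'(\xi_k)}\ge(\min W)\Bigl(1-\frac{\xi_{k+1}}{\xi_k}\Bigr).$$

The sum diverges because the positive factors $\xi_{k+1}/\xi_k$ have product zero.

*Example 5.2.* Let $m\ge3$, and let $C_i\subset\mathbb R^2$ be the line through the origin at angle $i\pi/m$, for $i=1,\dots,m$. Cyclic projections from $x^0=(1,0)$ give $x^k=(-q)^kx^0$, where $q=\cos^m(\pi/m)\ge1-\pi^2/(2m)$. Hence

$$\sum_k\ell_k=\frac{1+q}{1-q}\ge\frac{2m}{\pi^2},\qquad\sum_k(k+1)\ell_k^2=\frac1{(1-q)^2}\ge\frac{4m^2}{\pi^4}.$$

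So the order $m^2$ in (1.5) is optimal, and the dependence on $m$ in (1.4) is optimal up to the factor $\sqrt{\log(1+m)}$.

Finite dimension is essential for (1.4), since alternating projections in a Hilbert space need not converge in norm [29].

*Example 5.3.* Let $c<1/4$, and choose $b>1$ with $\tau=1-2c(1+b^2)>0$. In $\mathbb R^N$, with basis $e_0,\dots,e_{N-1}$, take $A=I$, $Q_1=\mathbb R^N$ and

$$C_i=\{x:x_{i-1}\le b\,x_i\},\qquad i=1,\dots,N-1.$$

Choose weights with $b^2\alpha_{i+1}\le\tau\alpha_i$. For $k\le N-2$, the point $x^k=b^ke_k$ violates only $C_{k+1}$, and

$$p(x^k)=\frac{\alpha_{k+1}b^{2k}}{2(1+b^2)},\qquad\nabla p(x^k)=\frac{\alpha_{k+1}b^k}{1+b^2}(e_k-be_{k+1}),\qquad\lambda_k=\frac1{\alpha_{k+1}}.$$

With $s=1+b^2$, the first trial point of Algorithm 3.1 is $b^{k+1}e_{k+1}$. The test (3.1) reads $p(x^{k+1})\le\tau p(x^k)$, and it holds by the choice of weights.

The algorithm thus starts at distance one from the solution $0$ and stops at a point of norm $b^{N-1}$. For $c<1/4$, the constant in (3.12) must therefore grow at least exponentially with $N$, and even the size of the iterates has no dimension-free bound.
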